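# Entropic Transport of Large Swarms to a Uniform Box Has Asymptotic Gain of Order $u^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much entropic regularization degrades the final accuracy of a large swarm steered by optimal transport. In the distributional Input-to-State Stability (dISS) framework of Pascual and Martínez, the regularization parameter $u$ is a disturbance. Their analysis gives a gain linear in $u$ as long as the swarm density stays regular. We remove that assumption for small constant $u$ and a target that is uniform on a convex body in $\mathbb R^d$. With at least $\exp(u^{-1/3})$ agents, almost every trajectory converges, and its final Wasserstein error lies between $cu^{3/4}$ and $Cu^{2/3}$. When the body is a box and the swarm is large enough, an open set of initial states keeps an error of at least $cu^{2/3}$ forever. Thus, on a box in any dimension, the almost-global asymptotic gain of large swarms has exact order $u^{2/3}$.

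## I. Introduction

Optimal transport controllers for large swarms are usually computed with an entropic regularization. Pascual and Martínez [1, Section V-A] treat its strength $u$ as an input and seek a dISS estimate
$$W_2(\rho_t,\rho^*)\le\beta(W_2(\rho_0,\rho^*),t)+\gamma(u).$$
They assume that the evolving density is bounded above and below and that the transport maps are smooth. A bound from [2] then makes the velocity error $O(u)$, so that $\gamma$ is linear.

However, the regularization works against these assumptions. Minimizing the regularized cost is equivalent to maximum-likelihood deconvolution and to a rate-distortion problem [3], [4]. For a bounded scalar target, the solution is discrete [5]. The gain should therefore depend on the size of the clusters that the swarm forms.

The closest earlier work concerns the Gaussian channel with amplitude constraint $A$. Abbott and Machta [6] argued heuristically that its capacity-achieving input has order $A^{4/3}$ atoms. The lower bound was proved in [7] from local flatness of the output density. Support asymptotics were obtained in [8] and, by heat flow, in [9]. Our exponent reflects the same length scale. Those results, which we do not use, describe the global optimizer of a different, one-dimensional, convex problem. A transport flow cannot exchange mass between separated clusters, so global optimality conditions are not available for its limits.

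*Statement of Contributions:* For uniform targets and small constant $u$, we prove three results.

1. On any convex body, every equilibrium that satisfies a local stability inequality has error between $cu^{3/4}$ and $Cu^{2/3}$ (Theorem 4.2).
2. The same bounds hold for the limit of almost every trajectory of $N\ge\exp(u^{-1/3})$ agents (Theorem 4.6).
3. On a box, the exponent $2/3$ cannot be improved for large swarms (Theorem 5.1 and Corollary 5.3).

The last result counts sign changes, a method applied to the channel problem in [10], against a randomly shifted lattice of slowly varying spacing.

*Notation.* The set $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\rho^*$ is its uniform probability measure. Constants $c,C,u_0>0$ depend only on $\Omega$ and may change between lines. We always assume $0<u\le u_0$. We write $K_t$ for the centered Gaussian density with covariance $tI$, and $P_t$ for convolution with $K_t$. We abbreviate $K=K_1$ and $P=P_1$.

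## II. Preliminaries

**Definition 2.1** *(Regularized Transport):* For $\rho\in\mathcal P(\Omega)$, let
$$G_u(\rho)=\min_{\pi\in\Pi(\rho,\rho^*)}\int|x-y|^2\,d\pi+u\,\mathrm{KL}(\pi\,\|\,\rho\otimes\rho^*),$$
and let $\phi_u$ be its first variation. The regularized flow is
$$\partial_t\rho=\nabla\cdot(\rho\nabla\phi_u).\tag{1}$$

The functional $G_u$ is $W_2$-continuous, the flow (1) is well posed, and $G_u$ does not increase along it [11].

We mostly work in rescaled units. Put $L=\sqrt{2/u}$ and $\Lambda=L\Omega$. Let $\mu$ be the image of $\rho$ under $x\mapsto Lx$, multiplied by $|\Lambda|$. The rescaled optimal plan has the standard form
$$\pi(dx,dy)=K(x-y)\,g(y)\,\alpha(dx)\,dy,$$
$$p=P\alpha,\qquad g=\mathbf 1_\Lambda/p,\qquad D=Pg,\qquad \mu=D\alpha .$$
Here $\alpha$ is a finite positive measure on $\Lambda$, determined up to a constant factor. Moreover, $\phi_u(x/L)=-u\log D(x)$ up to an additive constant.

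Let $(X,Y)$ have law $\pi/|\Lambda|$. Differentiating $K$ gives
$$\mathbb E[Y-x\mid X=x]=\frac{\nabla D}{D},\qquad \mathbb E[|Y-x|^2\mid X=x]=d+\frac{\Delta D}{D},\tag{2}$$
$$b(y):=\nabla\log p(y)=\mathbb E[X-y\mid Y=y].$$

Let $r(y)=\operatorname{dist}(y,\partial\Lambda)$. Convexity gives two facts.

- **G1)** For $y\in\Lambda$ and $t\le\operatorname{diam}\Lambda$, the set $\Lambda\cap B(y,t)$ contains a ball of radius $ct$.
- **G2)** We have $\mathbb P(r(Y)\le t)\le Ct/L$ for all $t>0$, and $\mathbb P(r(Y)\le t)\ge ct/L$ for $t\le1$.

The next lemma is known [3], [4]. We recall its short proof.

**Lemma 2.2** *(Minimizer):* The functional $G_u$ has a unique minimizer $\rho_u$. Its rescaling $\mu$ is characterized by
$$P(\mathbf 1_\Lambda/P\mu)\le1\ \text{ on }\Lambda,\quad\text{with equality on }\operatorname{supp}\mu.\tag{3}$$

*Proof:* Drop the constraint on the first marginal. By the Gibbs variational principle, $G_u$ is then bounded below by an increasing affine function of $-\int_\Lambda\log P\mu$. This convex functional attains its minimum, and (3) is its optimality condition. The minimizer is unique because $-\log$ is strictly convex and the analytic function $P\mu|_\Lambda$ determines $\mu$. Under (3), the relaxed optimal plan, for which $\alpha=\mu$, has first marginal $\mu$. Hence the lower bound is attained. ∎

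We also use three standard results.

- **R1)** If a weakly continuous curve of probability measures $\nu_\tau$ on a compact convex set solves the continuity equation with velocity $v_\tau$, then $W_2(\nu_0,\nu_1)\le\int_0^1\|v_\tau\|_{L^2(\nu_\tau)}d\tau$ [12, Theorem 8.3.1].
- **R2)** Consider a complete gradient flow of a real-analytic function on $\mathbb R^n$. Its bounded trajectories converge [13]. The initial states that converge to a critical point with a negative Hessian eigenvalue form a null set ([14], applied to the time-one map).
- **R3)** Let $\nu$ be a signed measure on $\mathbb R$ with $\sup_x|\nu|([x,x+1])<\infty$. If $\nu$ has at most $n$ sign changes, so does $P\nu$ [15, Chapter 5].

## III. Problem Formulation

For an empirical measure $\rho^N=\frac1N\sum_i\delta_{x_i}$, the flow (1) becomes
$$\dot x_i=-\nabla\phi_u(x_i)=-N\nabla_{x_i}G^N,\qquad G^N(x_1,\dots,x_N):=G_u(\rho^N).\tag{4}$$
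By duality,
$$G^N=\max_{f\in\mathbb R^N}\ \frac1N\sum_if_i-u\int\log\Big(\frac1N\sum_ie^{(f_i-|x_i-y|^2)/u}\Big)d\rho^*(y).$$
The Hessian in $f$ is negative definite modulo constants, so $G^N$ is real analytic by the implicit function theorem. By (2), $\dot x_i=2(\bar y_i-x_i)$, where $\bar y_i\in\Omega$ is the mean of the mass assigned to agent $i$. Thus the flow is complete, $\Omega^N$ is forward invariant, and R2 applies.

Placing all agents at the centroid of $\Omega$ gives an equilibrium for every $u>0$. A gain that vanishes with $u$ must therefore exclude some initial states. As in almost-global ISS [16], we exclude only a null set.

**Definition 3.1** *(Asymptotic Gain):* For the flow (4), let
$$\gamma_N(u)=\operatorname*{ess\,sup}_{(x_i(0))\in\Omega^N}\ \lim_{t\to\infty}W_2(\rho^N_t,\rho^*).$$

Any dISS estimate valid for almost every initial state has $\gamma(u)\ge\gamma_N(u)$.

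**Problem 1:** For small $u$ and large $N$, do the following:

1. Bound $\gamma_N(u)$ without regularity assumptions on the trajectory (Section IV).
2. Decide whether the bound can be improved (Section V).

## IV. Accuracy of the Regularized Flow

### A. Stable equilibria

**Definition 4.1** *(Defect):* A measure $\rho\in\mathcal P(\Omega)$ is an *equilibrium* if $\nabla\phi_u=0$ on its support. Its *defect* is
$$\operatorname{def}(\rho)=u^{-d/2}\int\max(-\Delta\phi_u,0)\,d\rho .$$
An equilibrium is called *stable* if its defect is zero.

By (2), stability is the trace form of the covariance test for cluster splitting in deterministic annealing [5].

**Theorem 4.2** *(Error of Stable Equilibria):* Let $\kappa\in[1,\infty]$, and let $\rho$ be an equilibrium with $\operatorname{def}(\rho)\le e^{-\kappa^2}$. Then
$$cu^{3/4}\le W_2(\rho,\rho^*)\le C\big(u^{2/3}+\sqrt u/\kappa\big).$$

In rescaled units, the hypotheses give
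$$\nabla D=0\ \text{ on }\operatorname{supp}\alpha,\qquad\int(\Delta D)_+\,d\alpha\le Ce^{-\kappa^2}.\tag{5}$$
The following lemmas assume (5) and are proved in Appendices I–III. We set $k(y)=\min\{r(y)^{1/3},\kappa\}$.

**Lemma 4.3** *(Bounded Drift):* We have $|b|\le C$ on $\Lambda$.

If $B(x,1)$ contains a point $x'\in\Lambda$, then $\alpha(B(x,1))\le Cp(x')$. Lemma 4.3 therefore gives
$$\alpha(B(x,1))\le Cp(y)e^{C|x-y|}\qquad(x\in\mathbb R^d,\ y\in\Lambda).\tag{6}$$
Summing over unit balls shows that each moment of $|X-Y|$ given $Y$ is bounded, and that $|\nabla b|\le C$ on $\Lambda$.

**Lemma 4.4** *(Interior Decay):* We have $|b(y)|\le Ce^{-ck(y)^2}$ on $\Lambda$.

This lemma is the source of the exponent. Gaussian smoothing damps frequencies above $k$ by $e^{-ck^2}$. Stability forces the lower frequencies to decay like $e^{-cr/k}$ away from the boundary. The two effects balance at $k=r^{1/3}$.

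To turn this decay into a transport bound, we interpolate linearly, as in [17]. For $\tau\in(0,1]$, let
$$Z_\tau=X+\tau(Y-X),\qquad v_\tau(z)=\mathbb E[Y-X\mid Z_\tau=z].$$

**Lemma 4.5** *(Small Velocity):* There is $C_0$ such that $|v_\tau(z)|\le C(\tau k(z))^{-2}$ whenever $z\in\Lambda$ and $\tau k(z)\ge C_0$.

*Proof of Theorem 4.2:* The law of $Z_\tau\in\Lambda$ solves the continuity equation with velocity $v_\tau$. Apply Lemma 4.5 where $\tau k\ge C_0$, and Jensen's inequality elsewhere. This gives
$$\mathbb E|v_\tau(Z_\tau)|^2\le C\,\mathbb E\Big[(1+|X-Y|^2)\Big((\kappa\tau)^{-4}+(1+\tau^3r(Z_\tau))^{-4/3}\Big)\Big].$$
Since $r$ is 1-Lipschitz, $1+\tau^3r(Y)\le(1+\tau^3r(Z_\tau))(1+|X-Y|)$. Conditioning on $Y$ and using G2, we obtain
$$\mathbb E|v_\tau(Z_\tau)|^2\le C(\kappa\tau)^{-4}+C\,\mathbb E(1+\tau^3r(Y))^{-4/3}\le C(\kappa\tau)^{-4}+\frac{C}{L\tau^3}.$$
The left side is also at most $\mathbb E|X-Y|^2\le C$. By R1,
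$$L\,W_2(\rho,\rho^*)\le C\int_0^1\min\big\{1,(\kappa\tau)^{-2}+(L\tau^3)^{-1/2}\big\}d\tau\le C(\kappa^{-1}+L^{-1/3}).$$
This is the upper bound.

For the lower bound, take $x\in\operatorname{supp}\mu$. Lemma 4.3 and G1 give $g(y)\le e^{C|x-y|}/p(x)$ and $D(x)\ge c/p(x)$. Thus the density of $Y$ given $X=x$ is at most $Ce^{-|x-y|^2/4}$. In particular, every slab of width $t$ has conditional probability at most $Ct$.

Let $H$ be a supporting hyperplane of $\Lambda$ at a boundary point nearest to $x$. The distance to $H$ is affine on $\Lambda$, and $x=\mathbb E[Y\mid X=x]$. Hence
$$r(x)\ge\mathbb E[\operatorname{dist}(Y,H)\mid X=x]\ge c_1>0 .$$
By G2, target mass at least $c/L$ must travel a distance at least $c_1/2$. So $L^2W_2^2(\rho,\rho^*)\ge c/L$. ∎

### B. Finite swarms

**Theorem 4.6** *(Upper Bound on the Gain):* Let $N\ge u^{-4d(d+2)}$. For almost every initial state in $\Omega^N$, the flow (4) converges and
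$$cu^{3/4}\le\lim_{t\to\infty}W_2(\rho_t^N,\rho^*)\le C\Big(u^{2/3}+\sqrt{u/\log N}\Big).$$
In particular, $\gamma_N(u)\le Cu^{2/3}$ for $N\ge\exp(u^{-1/3})$.

*Proof:* By R2, we may assume that the limit is a critical point of $G^N$ with positive semidefinite Hessian. We bound its defect, working in rescaled units.

Let $\bar\rho$ be the uniform probability measure on $\Lambda$. Up to a positive factor, $G^N$ is the minimum of
$$\sum_i\int\Big(\tfrac12|x_i-y|^2+\log q_i\Big)q_i\,d\bar\rho\tag{7}$$
over $q_i\ge0$ with $\int q_i\,d\bar\rho=1$ and $\sum_iq_i=N$. The optimal $q_i$ is proportional to $K(x_i-\cdot)g$.

Fix $i\ne j$ and a unit vector $\xi$. Put
$$\varepsilon=|x_i-x_j|\operatorname{diam}\Lambda,\qquad V=\int(\xi\cdot(y-x_i))^2q_i\,d\bar\rho,\qquad \eta=e^{-\varepsilon}\,\xi\cdot(y-x_i)\,q_i .$$
The ratio $q_i/q_j$ is proportional to $e^{(x_i-x_j)\cdot y}$ and equals one somewhere on $\Lambda$. Hence $q_i/q_j\le e^\varepsilon$. Criticality gives $\int\eta\,d\bar\rho=0$.

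Replace $(x_i,x_j,q_i,q_j)$ by $(x_i+t\xi,\,x_j-t\xi,\,q_i+t\eta,\,q_j-t\eta)$. For small $t$ the constraints still hold. The first-order change in (7) vanishes, and the coefficient of $t^2$ is
$$1-2\int(\xi\cdot y)\,\eta\,d\bar\rho+\frac12\int\eta^2\Big(\frac1{q_i}+\frac1{q_j}\Big)d\bar\rho\le1-e^{-\varepsilon}V.$$
The Hessian condition makes this coefficient nonnegative, so $V\le e^\varepsilon$. Summing over coordinate directions and using (2) gives
$$-\Delta\phi_u(x_i/L)\le2d(e^\varepsilon-1).$$

Cover $\Lambda$ by at most $C\sqrt N$ disjoint cubes of side $LN^{-1/(2d)}$. For an agent that shares its cube, we can take $\varepsilon\le CL^2N^{-1/(2d)}\le1$. At most $C\sqrt N$ agents are alone in their cubes, and for them (2) gives $-\Delta\phi_u\le CL^2$. Therefore
$$\operatorname{def}(\rho^N)\le Cu^{-(d+2)/2}N^{-1/(2d)}\le N^{-1/(4d)}.$$
Apply Theorem 4.2 with $\kappa^2=(\log N)/(4d)$. ∎

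## V. A Matching Lower Bound

In this section $\Omega=\Omega_1\times\Omega'$, where $\Omega_1$ is an interval and $\Omega'$ is a convex body, omitted when $d=1$. All boxes have this form.

**Theorem 5.1** *(Bias of the Minimizer):* For such $\Omega$, we have $W_2(\rho_u,\rho^*)\ge cu^{2/3}$.

The proof compares $\rho_u$ with a family of lattices on $\mathbb R$. For large $\ell$, put
$$k=10\,\ell^{1/3},\qquad\varepsilon=\ell^{-2},\qquad S(x)=k\Big(x+\frac{\ell}{100}\sin\frac x\ell\Big).$$

**Lemma 5.2** *(Comparison Lattices):* For large $\ell$, there is a smooth function $T$ with
$$S'+10/\ell\le T'\le2k\quad\text{on }[-\ell,\ell]\tag{8}$$
and the following property. For each $\theta\in\mathbb R$, there is a positive measure $\tilde\mu$ on $\{S+\theta\in2\pi\mathbb Z\}$ such that $\tilde p=P\tilde\mu$ takes values in $[\frac12,2]$. Moreover, $\tilde\psi=1-P(1/\tilde p)$ satisfies:

1. $\tilde\psi<0$ wherever $T+\theta\in\pi+2\pi\mathbb Z$;
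2. $\tilde\psi>0$ wherever $\operatorname{dist}(T+\theta,\pi+2\pi\mathbb Z)\ge2\varepsilon$.

The proof is in Appendix IV. By (8), the negative dips of $\tilde\psi$ are slightly denser than the atoms of $\tilde\mu$. If the minimizer were denser than both, smoothing would create sign changes, which R3 forbids.

*Proof of Theorem 5.1:* Condition (3) is preserved under products, so the first marginal of $\rho_u$ is the minimizer for $\Omega_1$. Projection does not increase $W_2$. We may thus assume $d=1$ and $\Lambda=[-\ell,\ell]$, with $\ell=L|\Omega_1|/2$.

Take $\alpha=\mu$, and let $\psi=1-D$. By (3), $\psi\ge0$ on $\Lambda$ and $\psi=0$ on $\operatorname{supp}\mu$. Since $\psi$ is analytic and tends to one at infinity, the support is a finite set $x_1<\dots<x_n$.

Ignore the null set of $\theta$ for which some $S(x_j)+\theta$ lies in $2\pi\mathbb Z$. Define two counts, with $m$ ranging over $\mathbb Z$.

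- Let $n_S(\theta)$ count the intervals $(2m\pi,2(m+1)\pi)$ that contain some $S(x_j)+\theta$.
- Let $n_T(\theta)$ count the intervals $[(2m-1)\pi+2\varepsilon,(2m+1)\pi-2\varepsilon]$ that contain some $T(x_j)+\theta$.

The measure $\mu-\tilde\mu$ has at most $2n_S$ sign changes. By R3, so does $p-\tilde p$. The function $1/\tilde p-g$ has the sign of $p-\tilde p$ on $\Lambda$ and is positive outside. By R3 again,
$$\psi-\tilde\psi=P(1/\tilde p-g)$$
has at most $2n_S+2$ sign changes.

Now select one atom for each interval counted by $n_T$. At these atoms, $\psi-\tilde\psi<0$. Between any two of them lies a point where $T+\theta\in\pi+2\pi\mathbb Z$, and there $\psi-\tilde\psi>0$. The difference is also positive near $\pm\infty$. It thus has at least $2n_T$ sign changes, and
$$n_T(\theta)\le n_S(\theta)+1.\tag{9}$$

Write $\Delta_jS=S(x_{j+1})-S(x_j)$, and likewise for $T$. The integral of $n_S$ over $[0,2\pi]$ is the length of $\bigcup_j\big(S(x_j)+[0,2\pi]\big)$. This length equals $2\pi+\sum_j\min(\Delta_jS,2\pi)$. The same formula holds for $n_T$ and $T$, with interval length $2\pi-4\varepsilon$ in place of $2\pi$. Also,
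$$\min(t,2\pi-4\varepsilon)\ge\min(t,2\pi)-\varepsilon t\qquad(t\ge0).$$
Integrating (9) therefore gives
$$\sum_j\big[\min(\Delta_jT,2\pi)-\min(\Delta_jS,2\pi)\big]\le2\pi+4\varepsilon+4k\ell\varepsilon\le7 .$$

By (8), every term is nonnegative. A gap with $x_{j+1}-x_j\le\pi/k$ has $\Delta_jT\le2\pi$, so it contributes at least $10(x_{j+1}-x_j)/\ell$. These short gaps thus have total length at most $0.7\ell$.

It follows that atom-free intervals longer than $\pi/k$ cover a length at least $1.3\ell-2\pi/k$ of $\Lambda$. An atom-free interval of length $t$ contributes at least $t^3/12$ to the integral below. Hence
$$L^2W_2^2(\rho_u,\rho^*)\ge\frac1{2\ell}\int_\Lambda\operatorname{dist}^2(y,\operatorname{supp}\mu)\,dy\ge\frac1{4k^2}.$$
Since $kL\le Cu^{-2/3}$, the theorem follows. ∎

**Corollary 5.3** *(Sharp Gain):* Let $\Omega=\Omega_1\times\Omega'$. There is a nonempty $W_2$-open subset of $\mathcal P(\Omega)$, forward invariant under (1), on which $W_2(\rho,\rho^*)\ge cu^{2/3}$. Moreover, there is $N_0(u)$ such that
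$$cu^{2/3}\le\gamma_N(u)\le Cu^{2/3}\qquad\text{for all }N\ge N_0(u).$$

*Proof:* For $a>0$, the set $\{G_u<G_u(\rho_u)+a\}$ is open and forward invariant. By compactness and uniqueness, it shrinks to $\{\rho_u\}$ as $a\to0$. Theorem 5.1 then gives the first claim. For all large $N$, this set contains an $N$-point empirical measure. Its preimage in $\Omega^N$ is then nonempty and relatively open, so it has positive measure. The upper bound is Theorem 4.6. ∎

**Remark 5.1** *(The Linear Gain):* The open set in Corollary 5.3 contains smooth, strictly positive densities, with bounds that depend on $u$. Thus no gain $o(u^{2/3})$ is valid for all such initial densities. This does not contradict [1]. It shows that the regularity assumed there cannot persist along these trajectories with constants independent of $u$.

## VI. Conclusions

For large swarms with a uniform target on a convex body, a small constant regularization $u$ has asymptotic gain $O(u^{2/3})$. This order is attained on boxes. The upper bound concerns the limits of almost all finite-swarm trajectories. It gives no transient bound and does not establish convergence of the continuum flow. We do not know whether the exponential swarm size is necessary, or whether the order $u^{2/3}$ is attained on every convex body.

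## Appendix I: Proof of Lemma 4.3

We use monotonicity to spread a large displacement over a large set, as in [18].

The map $y\mapsto y+b(y)=\mathbb E[X\mid Y=y]$ takes values in $\Lambda$. It is the gradient of the convex function $\log\int e^{x\cdot y}K(x)\,\alpha(dx)$. Let $R=\max_\Lambda|b|=|b(y_0)|$, and suppose that $R$ is large. Put $z=y_0+b(y_0)$ and $m=(y_0+z)/2$.

By G1, the set $\Lambda\cap B(m,R/4)$ contains a ball $B'$ of radius $cR$ on which $r\ge1$. For $y\in B'$, monotonicity gives
$$b(y)\cdot(y-y_0)\ge(z-y)\cdot(y-y_0)=R^2/4-|y-m|^2\ge3R^2/16 .$$
Thus $|b(y)|\ge R/4$, and $\mathbb E[|X-y|^2\mid Y=y]\ge R^2/16$.

For each unit vector $\xi$,
$$\mathbb E[e^{\xi\cdot(X-y)}\mid Y=y]=e^{1/2}p(y+\xi)/p(y)\le e^{R+1}.$$
The event $|X-y|>2\sqrt dR$ therefore contributes at most $CR^2e^{-R}\le R^2/32$ to that second moment. Let $U=B(y_0,3\sqrt dR)$. Integrating over $B'$ and using (2) and (5), we get
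$$cR^{d+2}\le\int_{\{x\in U\}}|x-y|^2d\pi\le d\,\mu(U)+C.\tag{10}$$

Splitting the mass of $U$ according to whether $|x-y|\le R$ gives
$$\mu(U)\le CR^d+R^{-2}\big(d\,\mu(U)+C\big).$$
Hence $\mu(U)\le CR^d$, and (10) forces $R\le C$. ∎

## Appendix II: Proof of Lemma 4.4

This is a weighted energy estimate in the spirit of [19].

Translate the point in question to $0$, and write $k=k(0)$, so that $B(0,k^3)\subset\Lambda$. Let $A\ge2$ be a constant, fixed at the end. The constants $c,C$ do not depend on $A$ until then. By Lemma 4.3, we may assume that $k$ is large. Put
$$s^2=Ak^4,\qquad w(x)=e^{-|x|^2/(2s^2)},\qquad B_0=B(0,k^3/2),$$
$$a^2=\int_\Lambda w|b|^2,\qquad\bar a=a+e^{-k^2},\qquad\|f\|^2=\int_{B_0}w|f|^2 .$$
For $y\in\Lambda$ and $\zeta=\lambda+i\omega\in\mathbb C^d$, inequality (6) gives
$$|\nabla p(y+\zeta)|\le C(1+|\omega|)\,e^{C|\lambda|+|\omega|^2/2}\,p(y).\tag{11}$$

*Step 1: small complex shifts.* Consider the entire function
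$$\mathcal H(\zeta)=e^{-\zeta\cdot\zeta}\,\nabla p(\cdot+\zeta)/p,$$
with values in $L^2(B_0,w)$. By (11),
$$\|\mathcal H(\zeta)\|\le Ck^{3d/2}e^{-|\lambda|^2/2+2|\omega|^2}.\tag{12}$$

The functions $\log p$ and $\log w$ are $C$-Lipschitz on $B(0,k^3)$. A change of variables thus gives $\|\mathcal H(\lambda)\|\le Ca$ for real $\lambda$ with $|\lambda|\le k^3/2$. Together with (12), this shows that $\|\mathcal H\|\le C\bar a$ on $\mathbb R^d$.

For $|\omega|=k$, (12) gives $\|\mathcal H\|\le C\bar ae^{4k^2}$. The three-lines theorem in the direction of $\omega$ yields
$$\|\mathcal H(\lambda+i\omega)\|\le C\bar a\,e^{4k|\omega|}\qquad(|\omega|\le k).$$

Define $M(\zeta,y)=e^{\zeta\cdot\zeta/2}\nabla p(y+\zeta)/p(y)$, so that $M(0,y)=b(y)$. Let $m(y)$ be the average of $|M(\zeta,y)|$ over the torus $|\zeta_1|=\dots=|\zeta_d|=1/k$. The last bound gives $\|m\|\le C\bar a$. By Cauchy's formula,
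$$|M(\zeta,y)-b(y)|\le Ck|\zeta|\,m(y)\qquad\big(|\zeta|\le1/(2k)\big).\tag{13}$$

*Step 2: moving the weight through the convolution.* Define
$$J(y)=-\int\nabla_x\big[w(x)K(x-y)\big]\,\alpha(dx).$$
Let $\Gamma$ be a standard Gaussian vector, and put $\zeta=-y/s^2+i\Gamma/s$. Then
$$w(x)K(x-y)=w(y)\,\mathbb E\big[e^{\zeta\cdot\zeta/2}K(x-y-\zeta)\big].$$
Consequently, $J(y)/p(y)=w(y)\,\mathbb EM(\zeta,y)$.

Let $y\in B_0$. If $|\Gamma|\le k/(2\sqrt A)$, then $|\zeta|\le1/(Ak)$ and (13) applies. Otherwise we use $|M|\le C(1+|\Gamma|)$, which follows from (11). Hence
$$|J/p-wb|\le Cw\big(m/A+e^{-ck^2/A}\big)\quad\text{on }B_0.\tag{14}$$

For the tails, note that $w+|\nabla w|\le Cw^{1/2}$ and $w(x)^{1/2}\le w(y)^{1/4}e^{|x-y|^2/4}$. By (6),
$$|J|+|\nabla\cdot J|\le Cp\,w^{1/4}\quad\text{on }\Lambda.\tag{15}$$

*Step 3: stability.* We have $\nabla\cdot J(y)=\int\nabla_x\cdot[w(x)\nabla_xK(x-y)]\,\alpha(dx)$. Multiply by $g$, integrate, and use both parts of (5):
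$$\int_\Lambda\frac{\nabla\cdot J}{p}=\int\nabla\cdot(w\nabla D)\,d\alpha=\int w\,\Delta D\,d\alpha\le Ce^{-k^2}.$$

Let $0\le\chi\le1$ be smooth, supported in $B_0$, and equal to one on $B(0,k^3/4)$, with $|\nabla\chi|\le C$. Integration by parts gives
$$\int\chi\,\frac{J\cdot b}{p}=\int\chi\,\frac{\nabla\cdot J}p+\int\frac{J\cdot\nabla\chi}p .$$
The integral of $w^{1/4}$ outside $B(0,k^3/4)$ is at most $Cs^de^{-ck^2/A}$. By (15) and the preceding inequality, the right side is therefore at most $Cs^de^{-ck^2/A}$. Combining this with (14) and $|b|\le C$, we obtain
$$a^2\le\frac CA\,a\bar a+Cs^de^{-ck^2/A}.$$

Fix $A$ so that $C/A\le1/2$. Then $a^2\le Ce^{-ck^2}$. Finally, $|b|+|\nabla b|\le C$ implies $|b(0)|^{d+2}\le Ca^2$. ∎

## Appendix III: Proof of Lemma 4.5

Translate $z$ to $0$, write $k=k(0)$, and normalize $\alpha$ so that $p(0)=1$. Use Lemma 4.4 on $B(0,k^3/2)$, and Lemma 4.3 and (6) outside this ball. They give
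$$|p(y)-1|+|g(y)-1|\le Ce^{-ck^2}e^{C|y|}\qquad(y\in\mathbb R^d).\tag{16}$$

The condition $Z_\tau=0$ means $y=x-x/\tau$. Thus $v_\tau(0)=I_1/I_0$, where
$$I_j=\int q_j(x)\,g(x-x/\tau)\,\alpha(dx),\qquad q_0=K_{\tau^2},\qquad q_1=-\frac x\tau K_{\tau^2}.$$
By (6) and (16), replacing $g$ by $1$ changes $I_j$ by at most $C\tau^{-d}e^{-ck^2}$. This is $O(k^{-2})$ because $\tau\ge1/k$. Since $\int q_0=1$ and $\int q_1=0$, it suffices to prove
$$\Big|\int q_j\,d\alpha-\int q_j\,dx\Big|\le C(k\tau)^{-2}\tag{17}$$
and then take $C_0$ large.

Let $\sigma=K_2\alpha$ and $\sigma_0=K_2\,dx$. We have the identity
$$K_2(x)e^{i\omega\cdot x}=e^{-|\omega|^2}\int K(x-y)K(y-2i\omega)\,dy .$$
Together with (16), it bounds the difference of Fourier transforms:
$$|\hat\sigma(\omega)-\hat\sigma_0(\omega)|\le e^{|\omega|^2}\int K|p-1|\le Ce^{|\omega|^2-ck^2}.$$

Fix an even Schwartz probability density $\eta$ whose Fourier transform is supported in a sufficiently small ball. Put $\eta_k=k^d\eta(k\,\cdot)$. Fourier inversion gives
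$$\|(\sigma-\sigma_0)*\eta_k\|_\infty\le Ce^{-ck^2}.\tag{18}$$

Let $f=q_j/K_2$ and $Q(x)=\tau^{-d}(1+|x|/\tau)^{-d-1}$. Then $|f|+\tau^2|\nabla^2f|\le CQ$, and $Q(x+h)\le Q(x)(1+|h|/\tau)^{d+1}$. Since $\eta$ is even and $k\tau\ge1$, Taylor's formula and these bounds give
$$|f-f*\eta_k|\le C(k\tau)^{-2}Q,\qquad Q\le C\,Q*\eta_k .$$
By positivity of $\sigma$ and (18), the second inequality implies $\int Q\,d(\sigma+\sigma_0)\le C$. Therefore
$$\Big|\int f\,d(\sigma-\sigma_0)\Big|\le C(k\tau)^{-2}+Ce^{-ck^2}\|f\|_{L^1},$$
which proves (17). ∎

## Appendix IV: Proof of Lemma 5.2

All constants here are absolute, and $k^3=1000\,\ell$. Let $\Sigma=\{|\operatorname{Im}z|\le\ell\}$. On $\Sigma$ we have $|S'/k-1|\le0.016$. On $\{|\operatorname{Im}z|\le2\ell\}$ we have $S''=O(k^{-2})$ and $S'''=O(k^{-5})$.

*Step 1: the phase $T$.* For $t\in\{1,2\}$, let $F_t=P_te^{iS}$. For $z\in\Sigma$, put $\varrho(\zeta)=S(z+\zeta)-S(z)-S'(z)\zeta$. Shifting the contour by $itS'(z)$ gives
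$$F_t(z)=e^{iS(z)-tS'(z)^2/2}\int_{\mathbb R} K_t(x)\,e^{i\varrho(x+itS'(z))}\,dx .$$
By Taylor's formula,
$$\varrho(x+itS')=-\tfrac12t^2S'^2S''+O\big((1+|x|)^3/k\big),\qquad|\varrho(x+itS')|\le C(1+x^2/k^2).$$
Since $S'^2S''=O(1)$, it follows that
$$F_t=\exp\big(iS-\tfrac t2S'^2-\tfrac i2t^2S'^2S''+E_t\big),\tag{19}$$
where $E_t$ is holomorphic, $2\pi\ell$-periodic, and $O(1/k)$ on $\Sigma$. Cauchy's estimate gives $E_t'=O(1/(k\ell))$ on $\mathbb R$.

On $\mathbb R$, write $F_2=Re^{iT}$, where $R=|F_2|$ and $T=S-2S'^2S''+\operatorname{Im}E_2$. With $\xi=x/\ell$ and $a=1+0.01\cos\xi$,
$$T'-S'=\frac{20}\ell\big(a^2\cos\xi-0.02\,a\sin^2\xi\big)+O\Big(\frac1{k\ell}\Big).$$
For $|\xi|\le1$, the factor multiplying $20/\ell$ exceeds $0.51$. This proves (8). Formula (19) also gives $R\ge ce^{-1.03k^2}$ on $\mathbb R$.

*Step 2: the weights.* Put $H=2(1-\varepsilon^2)R+2P(|F_1|^2)$. Extend $\operatorname{Re}E_t$ off the real axis as $\frac12\big(E_t(z)+\overline{E_t(\bar z)}\big)$. By (19), $H$ then extends to a $2\pi\ell$-periodic holomorphic function on $\Sigma$, bounded by $Ce^{-0.95k^2}$. Its Fourier coefficients therefore satisfy $|H_n|\le Ce^{-0.95k^2-|n|}$.

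Define the real trigonometric polynomial
$$h(x)=\sum_{|n|\le\ell}H_n\,e^{n^2/\ell^2}e^{inx/\ell}.$$
Then $P_2h=H+O(e^{-\ell})$ on $\mathbb R$, and $|h|\le Ce^{-0.95k^2}$ for $|\operatorname{Im}z|\le\ell/2$. Set
$$\tilde\mu=\sum_{x:\ S(x)+\theta\in2\pi\mathbb Z}\frac{2\pi(1+h(x))}{S'(x)}\,\delta_x .$$
This measure is positive. By Poisson summation in the variable $S$,
$$\tilde p=\sum_{m\in\mathbb Z}e^{im\theta}P\big((1+h)e^{imS}\big).$$

*Step 3: the error terms.* For $0\le y\le\ell$, we have $|e^{iS(x+iy)}|\le e^{-0.98ky}$. If $f$ is bounded and holomorphic in the strip $0\le\operatorname{Im}z\le y$, a contour shift gives $|Pf|\le e^{y^2/2}\sup_{\mathbb R+iy}|f|$ on $\mathbb R$. We use this in three ways.

- With $y=2k$, the terms with $|m|\ge2$ sum to $O(e^{-1.9k^2})$. Negative $m$ are handled by conjugation.
- With $y=k$, we get $|F_1|\le e^{-0.48k^2}$ and $|P(he^{iS})|\le Ce^{-1.43k^2}$ on $\mathbb R$.
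- The same shift gives $|F_1|\le e^{-1.46k^2}$ on $\mathbb R+ik$. Hence $|P(F_1^2)|\le e^{-2k^2}$ on $\mathbb R$.

Uniformly in $x$ and $\theta$, we obtain
$$\tilde p=1+2\operatorname{Re}(e^{i\theta}F_1)+Ph+O(e^{-1.4k^2}).$$
In particular, $\tilde p\in[\frac12,2]$. Expanding to second order,
$$1-1/\tilde p=2\operatorname{Re}(e^{i\theta}F_1)+Ph-2|F_1|^2-2\operatorname{Re}(e^{2i\theta}F_1^2)+O(e^{-1.4k^2}).$$
Apply $P$, and use the definition of $h$ together with $\ell/k^2\to\infty$. This gives
$$\tilde\psi=2R\big(1-\varepsilon^2+\cos(T+\theta)\big)+O(e^{-1.4k^2}).$$

For large $\ell$, the error is at most $\varepsilon^2R$ in absolute value. Where $T+\theta\in\pi+2\pi\mathbb Z$, we get $\tilde\psi\le-\varepsilon^2R<0$. Where $T+\theta$ is at distance at least $2\varepsilon$ from that set, we have $1+\cos(T+\theta)\ge1.9\varepsilon^2$. There $\tilde\psi\ge0.8\varepsilon^2R>0$. ∎
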